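# Proper Efficiency and the Limits of Minimax Equality for Vector-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $f$ be a continuous $\mathbb R^n$-valued mapping on a product of compact convex sets, cone-convex in one variable and properly quasiconcave in the other. We study the set of points that are both Pareto minimax and Pareto maximin values of $f$. It contains every Benson properly efficient minimax value, and for every convex frontier there is a biaffine $f$ for which it contains nothing else. For strictly convex frontiers we determine which intermediate sets occur. If the quasiconcavity is semistrict, they are exactly the $F_{\sigma\delta}$ sets. In general they are analytic, and every intermediate analytic set that contains an explicit exceptional set occurs. We also bound from below and above the number of variables that the maximizer needs to produce a given set.

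**Keywords**—Minimax inequalities, Vector-valued mapping, Benson proper efficiency, Analytic set.

For a real-valued function $f$ on $X\times Y$, the theorems of von Neumann [1] and Sion [2] give conditions for

$$\min_{x\in X}\max_{y\in Y}f(x,y)=\max_{y\in Y}\min_{x\in X}f(x,y).\tag{1}$$

When the values of $f$ are ordered by a cone $C$, the two sides become sets, which usually differ. Nieuwenhuis [3], Ferro [4,5] and Tanaka [6] replaced (1) by inclusions, and set-valued versions followed, for example [7–9]. Li and Wang [10] brought proper efficiency into the subject. Under the hypotheses of Definition 2 below and an additional domination condition, they proved

$$\operatorname{Min}_p\bigcup_{x\in X}\operatorname{Max}f(x,Y)\subset\operatorname{Max}\bigcup_{y\in Y}\operatorname{Min}_wf(X,y)-C.\tag{2}$$

In this paper, we ask how far (2) can be improved toward the equality (1). The points at which the two sides of (1) agree form the *value set*

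$$V(f):=\Big(\operatorname{Min}\bigcup_{x\in X}\operatorname{Max}f(x,Y)\Big)\cap\Big(\operatorname{Max}\bigcup_{y\in Y}\operatorname{Min}f(X,y)\Big).$$

These are also the minimax values for which (2) holds with $\operatorname{Min}$ in place of $\operatorname{Min}_w$. We show that the properly efficient points are exactly those that the frontier of $f$ forces into $V(f)$. We then fix a strictly convex frontier and characterize the sets, between the properly efficient and the efficient points, that occur as $V(f)$:

| | $Y$ finite-dimensional | $Y$ arbitrary |
|---|---|---|
| semistrict $f$ | finite unions of differences of $F_\sigma$ sets | $F_{\sigma\delta}$ sets |
| general $f$ | Borel sets of finite rank | analytic sets |

In the second row, sufficiency is proved for sets that contain the exceptional set of Theorem 4. This is no restriction for the Euclidean ball ordered by the Lorentz cone, and it concerns three points for the ball ordered by $\mathbb R^3_+$.

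We begin with notation and definitions.

Let $Z=\mathbb R^n$, $n\ge2$, and let $C\subset Z$ be a closed convex pointed cone with nonempty interior. This is the generality of [10], since a cone with a compact base has empty interior in infinite dimensions. Write $u\le v$ if $v-u\in C$, and $u<v$ if $v-u\in\operatorname{int}C$. Let $C^+$ be the dual cone and $C^{+i}$ the set of linear functionals that are positive on $C\setminus\{0\}$. Fix $e\in\operatorname{int}C$ and put

$$H:=\{h\in C^+:h(e)=1\},\qquad H_0:=H\setminus C^{+i},\qquad |w|:=\max_{h\in H}|h(w)|.$$

The sets $H$ and $H_0$ are nonempty and compact, and $-|w|e\le w\le|w|e$. We write $t^+=\max\{t,0\}$. The Borel classes are $\mathbf\Pi^0_1$ (closed), $\mathbf\Pi^0_2=G_\delta$, $\mathbf\Pi^0_3=F_{\sigma\delta}$, and so on. A subset of a compact metric space $T$ is analytic if and only if it is the projection of a $G_\delta$ subset of $T\times2^{\mathbb N}$. See [11] for these notions.

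**DEFINITION 1.** (See [12].) A point $z$ of a set $A\subset Z$ belongs to

(i) $\operatorname{Min}A$ if $A\cap(z-C)=\{z\}$;

(ii) $\operatorname{Min}_wA$ if $A\cap(z-\operatorname{int}C)=\emptyset$;

(iii) $\operatorname{Min}_pA$ if $(-C)\cap\operatorname{cl}\operatorname{cone}(A+C-z)=\{0\}$.

We put $\operatorname{Max}A=-\operatorname{Min}(-A)$. The sets $\operatorname{Min}A$ and $\operatorname{Min}_pA$ depend only on $A+C$. For convex $A$, the set $\operatorname{Min}_pA$ consists of the points that minimize some $h\in C^{+i}$ over $A$ [12, Theorems 4.1 and 4.2].

**DEFINITION 2.** Let $X$ and $Y$ be nonempty compact convex subsets of Hausdorff topological vector spaces. A mapping $f:X\times Y\to Z$ is **admissible** if

(i) it is continuous;

(ii) $f(\lambda x_1+(1-\lambda)x_2,y)\le\lambda f(x_1,y)+(1-\lambda)f(x_2,y)$ for $0\le\lambda\le1$;

(iii) whenever $y=\lambda y_1+(1-\lambda)y_2$ with $0<\lambda<1$, we have $f(x,y)\ge f(x,y_i)$ for some $i$.

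It is **semistrict** if, in (iii), either $f(x,y)>f(x,y_i)$ for some $i$, or $f(x,y)\ge f(x,y_i)$ for both $i$.

Conditions (i)–(iii) are those of [10, Theorem 1]. For real-valued functions, the last condition is the usual semistrict quasiconcavity, which every concave function satisfies.

If $f$ is admissible, then $f(x,Y)$ has a greatest element $F(x)$, and $F$ is continuous and $C$-convex [4]. Indeed, the closed sets $\{y:f(x,y)\ge f(x,y_i)\}$, $i=1,2$, cover $[y_1,y_2]$ and therefore meet. So the compact set $f(x,Y)$ is directed upward, and $hF(x)=\max_yhf(x,y)$ for all $h\in C^+$. Put

$$U:=\bigcup_{x}\operatorname{Max}f(x,Y)=F(X),\qquad W:=\bigcup_y\operatorname{Min}f(X,y),\qquad L_y:=f(X,y)+C.$$

**DEFINITION 3.** A nonempty compact convex set $K\subset Z$ is a **frontier** of $f$ if $K+C=U+C$. It is **$C$-rotund** if each $h\in H$ has a unique minimizer $z_h$ on $K$.

Every admissible mapping has the frontier $\operatorname{conv}U$. Every strictly convex body is $C$-rotund.

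**LEMMA 1.** *If $f$ is admissible with frontier $K$, then*

$$V(f)=(\operatorname{Min}U)\cap(\operatorname{Max}W-C)=K\cap\bigcup_{y\in Y}\operatorname{Min}L_y,\tag{3}$$

$$\operatorname{Min}_pK\subset V(f)\subset\operatorname{Min}K.\tag{4}$$

PROOF. If $u=F(x)\le w\in\operatorname{Min}f(X,y)$, then $f(x,y)\le u\le w$, so $u=w$. Hence $V(f)=U\cap W$, and the first equality in (3) follows. Each $L_y$ is a closed convex set containing $K+C=U+C$. A point of $K$ or of $U$ that is minimal in $L_y$ is minimal in $K+C$, so it lies in both $K$ and $U$. This proves the rest of (3) and the second inclusion in (4).

Let $z=F(\bar x)\in\operatorname{Min}_pK$ minimize $h\in C^{+i}$ over $K$. Sion's theorem [2], applied to the continuous convex–quasiconcave function $hf$, gives $\bar y$ with

$$\min_xhf(x,\bar y)=\min_xhF(x)=h(z).$$

Since $f(\bar x,\bar y)\le z$ and $h\in C^{+i}$, we get $f(\bar x,\bar y)=z\in\operatorname{Min}f(X,\bar y)$. ∎

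Our examples come from one construction. Let $\mathcal G$ be the class of convex functions $g:Z\to\mathbb R$ that are nonincreasing for $\le$ and satisfy $g(w+te)=g(w)-t$ for all real $t$. They are $1$-Lipschitz for $|\cdot|$. The class is closed under averages, finite-valued suprema and addition of constants.

For a nonempty compact convex set $K$, put

$$a_h(w):=\min_Kh-h(w)\quad(h\in H),\qquad\phi:=\max_{h\in H}a_h,\qquad M:=\operatorname{Min}K.$$

The $a_h$ belong to $\mathcal G$ and lie in an $n$-dimensional affine space of affine functions. By separation, $K+C=\{\phi\le0\}$. For $z\in M$ we have $\phi(z)=0$ and $\phi(z-c)>0$ for all $c\in C\setminus\{0\}$.

**LEMMA 2.** *Let $Y$ be compact and convex, and let $g:Z\times Y\to\mathbb R$ be continuous and quasiconcave in $y$. Suppose that $g(\cdot,y)\in\mathcal G$ and $g(\cdot,y)\le\phi$ for all $y$, and that each $a_h$ is majorized by some $g(\cdot,y)$. Let $X\subset Z$ be a cube with $K\subset\operatorname{int}X$. Then*

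$$f(x,y):=x+g(x,y)e$$

*is admissible with frontier $K$, and it is semistrict if $g$ is concave in $y$. A point $z\in M$ belongs to $V(f)$ if and only if some $y\in Y$ satisfies*

$$g(z-c,y)>0\quad\text{for all }c\in C\setminus\{0\}.\tag{5}$$

PROOF. Admissibility and semistrictness are immediate. We have $F(x)=x+\phi(x)e\in K+C$, and $F(x)\le x$ for $x\in K$. So $K$ is a frontier. Moreover,

$$X\cap\{g(\cdot,y)\le0\}\subset L_y\subset\{g(\cdot,y)\le0\}.$$

The convex sets $L_y$ and $\{g(\cdot,y)\le0\}$ thus agree near $z$. Minimality in a convex set is a local property, so (3) gives the criterion. ∎

Our first result shows that the first inclusion in (4) cannot be improved, for any cone or any frontier.

**THEOREM 1.** *For every nonempty compact convex $K\subset Z$ there is an admissible $f$ with frontier $K$, affine in each variable and with $\dim X,\dim Y\le n$, such that $V(f)=\operatorname{Min}_pK$.*

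PROOF. Apply Lemma 2 to $Y=\operatorname{conv}\{a_h:h\in H\}$ and $g(w,a)=a(w)$. Suppose that $z\in M$ and $a\in Y$ satisfy (5), and let $-h$ be the linear part of $a$. Letting $c\to0$ gives $a(z)=0$. Since $a\le0$ on $K$, the point $z$ minimizes $h$ over $K$. Also $h(c)=a(z-c)>0$ for $c\in C\setminus\{0\}$. Hence $z\in\operatorname{Min}_pK$, and (4) finishes the proof. ∎

We turn to the sets lying between the two ends of (4), starting with necessary conditions.

**THEOREM 2.** *Let $f$ be admissible, and let $d=\dim Y\le\infty$.*

*(a) $V(f)$ is analytic.*

*(b) If $d<\infty$, then $V(f)$ is of class $\mathbf\Pi^0_{2d+2}$.*

*(c) If $f$ is semistrict, then $V(f)$ is an $F_{\sigma\delta}$ set.*

*(d) If $f$ is semistrict and $d<\infty$, then $V(f)$ is a union of $d+1$ differences of $F_\sigma$ sets.*

PROOF. Let $K$ be a frontier. Put $\psi(x,w,y)=\max_{h\in H}h(f(x,y)-w)$, so that $w\in L_y$ if and only if $\min_x\psi(x,w,y)\le0$. On $K\times Y$ define

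$$\gamma_k(z,y)=\min\{\psi(x,z-c,y):x\in X,\ c\in C,\ |c|=1/k\},\qquad\gamma(z,y)=\min_x\psi(x,z,y).$$

These functions are continuous and quasiconcave in $y$, and $\gamma_k\downarrow\gamma$. The sets

$$O_k(z)=\{y:\gamma_k(z,y)>0\},\qquad G(z)=\bigcap_kO_k(z),\qquad T(z)=\{y:\gamma(z,y)\ge0\}$$

are convex, and $G(z)\subset T(z)$. By (3), $V(f)=\{z\in K:G(z)\ne\emptyset\}$.

(a) The map $y\mapsto(\gamma_k(\cdot,y))_k$ is continuous from $Y$ into a countable power of the space of continuous functions on $K$. Its image $Y'$ is compact and metrizable, and $V(f)$ is the projection of a $G_\delta$ subset of $K\times Y'$.

(b) Regard $Y$ as a subset of $\mathbb R^d$. Put

$$Y_0(z)=Y,\qquad Y_{j+1}(z)=\bigcap_k\operatorname{cl}\big(O_k(z)\cap Y_j(z)\big).$$

These compact convex sets decrease and contain $G(z)$. Suppose that $Y_{j+1}(z)$ is nonempty and has the same dimension as $Y_j(z)$. A relative interior point of $Y_{j+1}(z)$ is then relatively interior to the closure of each convex set $O_k(z)\cap Y_j(z)$, so it lies in $G(z)$. Thus, if $G(z)=\emptyset$, the dimension drops at every step until the set is empty. Hence

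$$V(f)=\{z\in K:Y_{d+1}(z)\ne\emptyset\}.$$

We show by induction on $j\ge1$ that $\{z:Y_j(z)\cap D\ne\emptyset\}$ is $\mathbf\Pi^0_{2j}$ for every nonempty compact $D\subset Y$. The $O_k(z)$ decrease, so by compactness $Y_{j+1}(z)$ meets $D$ if and only if, for every $k$,

$$\text{some }y\in Y_j(z)\text{ satisfies }\gamma_k(z,y)>0\text{ and }\operatorname{dist}(y,D)<1/k.\tag{6}$$

For $j=0$, condition (6) is open in $z$. For $j\ge1$, the two inequalities define an open subset of $K\times Y$, which is a countable union of products of compact sets. So (6) defines a countable union of $\mathbf\Pi^0_{2j}$ sets. Intersecting over $k$ completes the induction.

(c) We claim that

$$y_1\in O_k(z),\quad y_2\in T(z),\quad0<\lambda<1\quad\Longrightarrow\quad y:=\lambda y_1+(1-\lambda)y_2\in O_k(z).\tag{7}$$

Let $x\in X$ and $c\in C$, $|c|=1/k$. The function $\psi(x,z-c,\cdot)$ is positive at $y_1$ and nonnegative at $y_2$. Either alternative in the definition of semistrictness makes it positive at $y$. The minimum defining $\gamma_k$ is attained, so (7) follows.

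Thus $O_k(z)\cap T(z)$, if nonempty, is open and dense in the compact Hausdorff space $T(z)$. By Baire's theorem,

$$V(f)=\bigcap_k\bigcup_m\{z\in K:\gamma(z,y)\ge0\text{ and }\gamma_k(z,y)\ge1/m\text{ for some }y\}.$$

The sets on the right are compact.

(d) By (7), if $G(z)\ne\emptyset$, then $G(z)$ contains the relative interior of $T(z)$. Let $R_{jm}$ be the compact set of pairs $(z,y)$ such that $T(z)$ contains a $j$-dimensional ball with center $y$ and radius $1/m$. Let $E_j$ and $N_j$ be the projections to $K$ of

$$\bigcup_mR_{jm}\qquad\text{and}\qquad\bigcup_{m,k}\big(R_{jm}\cap\{\gamma_k\le0\}\big).$$

Both are $F_\sigma$, and $E_j=\{z:\dim T(z)\ge j\}$. When $\dim T(z)=j$, the centers of these balls are exactly the relative interior points of $T(z)$. Therefore

$$V(f)=\bigcup_{j=0}^dE_j\setminus(E_{j+1}\cup N_j).\qquad∎$$

From now on, let $K$ be $C$-rotund. Then $h\mapsto z_h$ is continuous and $M=\{z_h:h\in H\}$ is compact. For $z\in M$, we have $a_h(z)\le0$, with equality exactly when $h$ lies in the compact convex set

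$$H(z):=\{h\in H:z_h=z\}.$$

On $H(z)$ the map $h\mapsto a_h$ is affine. If $z\notin\operatorname{Min}_pK$, then $H(z)\subset H_0$.

**THEOREM 3.** *Let $K$ be $C$-rotund, and let $S$ be an $F_{\sigma\delta}$ set with $\operatorname{Min}_pK\subset S\subset\operatorname{Min}K$. Then $S=V(f)$ for a semistrict admissible $f$ with frontier $K$, which is also $C$-concave in $y$. If $S$ is a union of $m$ differences of $F_\sigma$ sets, one can have $\dim Y\le n+m$.*

PROOF. We treat the two assertions together.

- In Case A, let $I=\mathbb N$ and write $S=\bigcap_{j}E_j$, with decreasing $F_\sigma$ sets $E_j\subset M$.
- In Case B, let $I=\{1,\dots,m\}$ and write $S=\bigcup_{j\in I}(E_j\setminus\bigcup_kN_{jk})$, where the $E_j\subset M$ are $F_\sigma$ and the $N_{jk}\subset M$ are compact and increase with $k$.

Choose upper semicontinuous $\tau_j:M\to[0,2^{-j}]$ with $\{\tau_j>0\}=E_j$. A weighted sum of indicators of compact sets will do. The set

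$$\Omega=\{(a_h,\theta):h\in H,\ \theta\in\ell^1(I),\ 0\le\theta_j\le\tau_j(z_h)\text{ for all }j\}$$

is compact in the product of the space of affine functions with $\ell^1(I)$. Fix a norm $\|\cdot\|$ on this product, and let $Y$ be the closed convex hull of $\Omega$. In Case B, $\dim Y\le n+m$.

For $\omega=(a_h,\theta)\in\Omega$ and $k\ge1$, put

$$t_k(\omega)=\theta_k/2\quad\text{(Case A)},\qquad t_k(\omega)=2^{-k-1}\sum_j\theta_jd_{jk}(h)\quad\text{(Case B)},$$

where $d_{jk}(h)=\min(\{1\}\cup\{-a_h(z'):z'\in N_{jk}\})$. The function $d_{jk}$ is continuous and nonnegative, and it vanishes exactly when $z_h\in N_{jk}$. In both cases $0\le t_k\le2^{-k-1}$. Define

$$g_\omega=a_h+\sum_kt_k(\omega)\,(\phi-a_h-1/k)^+.\tag{8}$$

This is an average of $a_h$ and the functions $\max\{a_h,\phi-1/k\}$. Hence $g_\omega\in\mathcal G$ and $a_h\le g_\omega\le(a_h+\phi)/2$. Finally, let

$$g(w,y)=\max_\mu\Big(\int g_\omega(w)\,d\mu(\omega)-\|y-\bar\mu\|\Big),$$

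where $\mu$ runs over the probability measures on $\Omega$ and $\bar\mu$ is the barycenter. The expression in parentheses is jointly concave in $(\mu,y)$, so $g$ is concave in $y$. It is Lipschitz in both variables, and $g_\omega\le g(\cdot,\omega)$ for $\omega\in\Omega$. Thus Lemma 2 applies.

*Points of $S$ belong to $V(f)$.* Let $z\in S$. Take $\omega=(a_h,\theta)$ with $h\in H(z)$ and $\theta_j=\tau_j(z)$. Then every $t_k(\omega)$ is positive. For $c\in C\setminus\{0\}$ we have $a_h(z-c)\ge0$ and $\phi(z-c)>0$, so $g_\omega(z-c)>0$ by (8). Thus (5) holds with $y=\omega$.

*Other points do not.* Let $z\in M\setminus S$, so that $H(z)\subset H_0$. Choose $c\in C$, $|c|=1$, annihilated by a relative interior point of $H(z)$. Then $h(c)=0$ for all $h\in H(z)$. Consider the continuous linear function

$$\Lambda(a,\theta)=\big(a(z-c)-a(z)\big)-a(z)+\sum_{j:\,z\notin E_j}\theta_j.$$

On $\Omega$ its three terms are nonnegative, and all of them vanish when $h\in H(z)$.

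There is $k_0$ such that $\sum_{k\ge k_0}t_k\le\Lambda$ on $\Omega$. In Case A, take $k_0$ with $z\notin E_{k_0}$. In Case B, take $k_0$ with $z\in N_{jk_0}$ for all $j$ such that $z\in E_j$. Then $d_{jk}(h)\le-a_h(z)$ for these $j$ and all $k\ge k_0$.

Let $0<s\le1/(2k_0)$, and move from $z$ to $z-sc$ in (8). The term $a_h$ increases by at most $s\Lambda(\omega)$. The function $\phi-a_h$ starts at $-a_h(z)\le\Lambda(\omega)$ and increases by at most $s$. So the terms with $k\ge k_0$ together increase by at most $s\Lambda(\omega)$. The terms with $k<k_0$ remain zero if $\Lambda(\omega)\le1/(2k_0)$. Otherwise they increase by at most $s/2\le k_0s\Lambda(\omega)$. Since $g_\omega(z)\le0$, we obtain

$$g_\omega(z-sc)\le(k_0+2)s\Lambda(\omega)\qquad(\omega\in\Omega).\tag{9}$$

Suppose that some $y$ satisfies (5). Then $g(z,y)\ge0$. Since $g_\omega(z)\le a_h(z)/2\le0$, a measure attaining $g(z,y)$ has barycenter $y$ and is carried by $\{h\in H(z)\}$. Hence $\Lambda(y)=0$. For small $s$ and every $\mu$, (9) now gives

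$$\int g_\omega(z-sc)\,d\mu\le(k_0+2)s\Lambda(\bar\mu-y)\le\|\bar\mu-y\|.$$

So $g(z-sc,y)\le0$, contrary to (5). ∎

Without semistrictness, many more sets occur. Put

$$\rho:=-\max_{h\in H_0}a_h,\qquad Q:=\{w:\rho(w)\ge0\}.$$

Thus $Q\supset K+C$ is cut out by the supporting half-spaces whose normals lie on the boundary of $C^+$.

**THEOREM 4.** *Let $K$ be $C$-rotund, and let $S$ be an analytic set with*

$$\operatorname{Min}_pK\cup(K\cap\operatorname{Min}Q)\subset S\subset\operatorname{Min}K.$$

*Then $S=V(f)$ for an admissible $f$ with frontier $K$. If $S$ is of class $\mathbf\Pi^0_r$ with $r$ finite, one can have $\dim Y\le2n+2r$.*

PROOF. *Step 1: a convex description of $S$.* We construct

- a compact convex metrizable set $\Theta$ in a locally convex space,
- a compact set $R\subset M\times\Theta$ with nonempty convex sections $R(z)$, and
- continuous convex functions $\delta_k:\Theta\to[0,1]$ decreasing to a function $\delta$,

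such that

$$S=\{z\in M:\delta(\theta)=0\text{ for some }\theta\in R(z)\}.\tag{10}$$

For analytic $S$, take a $G_\delta$ set $\Gamma\subset M\times2^{\mathbb N}$ projecting onto $S$. It is the zero set of an upper semicontinuous function with values in $[0,1]$, which is a decreasing limit of continuous functions $\chi_k$ with values in $[0,1]$. Let $\Theta$ be the set of probability measures on $M\times2^{\mathbb N}$, with the weak* topology. Let $R(z)$ consist of those carried by $\{z\}\times2^{\mathbb N}$, and let $\delta_k(\theta)=\int\chi_k\,d\theta$. Then $\delta(\theta)=0$ means $\theta(\Gamma)=1$, and (10) follows.

For $S\in\mathbf\Pi^0_r$ we need a finite-dimensional $\Theta$. A $\mathbf\Pi^0_{j+1}$ set, $j\ge1$, is obtained by $j$ alternating countable intersections and unions from sets that are all open or all closed. Listing the indicators of those sets defines a map $\xi$ into $2^{\mathbb N}$ under which preimages of open sets are $F_\sigma$. The given set is the preimage of the same combination of clopen coordinate sets, which is a $\mathbf\Pi^0_j$ set.

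Let $\iota$ embed $M$ onto a subset $T_0$ of the boundary of the closed Euclidean unit ball $B_0\subset\mathbb R^{n+1}$. For $1\le j<r$, let $B_j$ be the closed unit disc and $T_j$ a Cantor set on its boundary. Applying the preceding observation $r-1$ times gives maps $\xi_j:T_{j-1}\to T_j$, with $F_\sigma$ preimages of open sets, and a nonempty closed $A\subset T_{r-1}$ such that

$$z\in S\iff\xi_{r-1}\circ\cdots\circ\xi_1\circ\iota(z)\in A.$$

Let $\Theta=B_0\times\cdots\times B_{r-1}$, with points $\theta=(v_0,\dots,v_{r-1})$, and let $R(z)=\{\theta:v_0=\iota(z)\}$. For each $j$ and each affine function $l$ on $\mathbb R^2$ with rational coefficients, write $\{v\in T_{j-1}:l(\xi_j(v))<0\}$ as a countable union of nonempty compact sets $D$. For each triple $(j,l,D)$, the continuous convex functions

$$\Big(l(v_j)-k\big(1-\max_{p\in D}\langle p,v_{j-1}\rangle\big)\Big)^+\tag{11}$$

decrease to $1_D(v_{j-1})\,l(v_j)^+$ as $k\to\infty$.

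Let $\delta_k$ be a weighted sum of all the functions (11) and of $\operatorname{dist}(v_{r-1},\operatorname{conv}A)$. We take the weights positive, independent of $k$, and so small that the suprema of the terms sum to at most $1$. If $v_{j-1}\in T_{j-1}$, the terms of $\delta$ with index $j$ all vanish exactly when $v_j=\xi_j(v_{j-1})$. A point of $T_{r-1}$ lies in $\operatorname{conv}A$ only if it lies in $A$. This proves (10), with $\dim\Theta=n+2r-1$.

*Step 2: the mapping.* Let $\varepsilon_k=\sum_{i\ge k}4^{-i^2}$. Define $\Delta$ on $(0,\infty)\times\Theta$ by

$$\Delta(\varepsilon_k,\theta)=\delta_k(\theta)+2^{-k},$$

extended linearly in $t$ on each $[\varepsilon_{k+1},\varepsilon_k]$ and as a constant for $t\ge\varepsilon_1$. The slope on $[\varepsilon_{k+1},\varepsilon_k]$ lies between $2^{-k-1}4^{k^2}$ and $2\cdot4^{k^2}$, so the slopes increase with $k$. Hence $\Delta$ is bounded, continuous, concave and nondecreasing in $t$, and convex in $\theta$. Also $\Delta(t,\theta)\downarrow\delta(\theta)$ as $t\downarrow0$.

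Let $Y$ be the closed convex hull of the compact set

$$\Omega=\{(a_h,s,s\theta):h\in H,\ 0\le s\le1,\ \theta\in R(z_h)\}.$$

The set $Y$ is compact, and its points have the form $y=(a,s,s\theta)$ with $a\in\operatorname{conv}\{a_h:h\in H\}$, $0\le s\le1$ and $\theta\in\Theta$. In the case $S\in\mathbf\Pi^0_r$, we have $\dim Y\le n+1+\dim\Theta=2n+2r$. For $z\in M$ and $y\in Y$,

$$a(z)=0\ \Longrightarrow\ a=a_h\text{ for some }h\in H(z),\text{ and }\theta\in R(z)\text{ if }s>0.\tag{12}$$

Indeed, a measure on $\Omega$ with barycenter $y$ must then be carried by $\{h\in H(z)\}$, and this part of $\Omega$ is compact and convex.

For $\rho(w)>0$ and $y=(a,s,s\theta)\in Y$, put

$$\ell(w,y)=a(w)+s\phi(w)-s\Delta(\rho(w),\theta).$$

This function is continuous; at $s=0$ we use the boundedness of $\Delta$. It is concave in $y$, because $(s,s\theta)\mapsto s\Delta(t,\theta)$ is the perspective of a convex function. It is convex and nonincreasing in $w$, because $\rho$ is concave and nondecreasing. It satisfies $\ell(w+te,y)\le\ell(w,y)-t$ for $t\ge0$. Where $\phi(w)<0$, we have $\rho(w)>0$ and $\ell(w,y)<0$. Define

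$$g(w,y)=\inf\{t:\rho(w+te)>0\text{ and }\ell(w+te,y)<0\}.$$

Then $-\rho\le g(\cdot,y)\le\phi$ and $g(\cdot,y)\in\mathcal G$. For $y=(a_h,0,0)$ we have $g(\cdot,y)\ge a_h$.

The inequality $g(w,y)<t$ holds exactly when $\rho(w+te)>0$ and $\ell(w+te,y)<0$. So $g$ is upper semicontinuous, and it is quasiconcave in $y$. Since $\ell$ decreases strictly along $e$, the inequality $g(w,y)>t$ holds exactly when either $\rho(w+te)<0$, or some $t'>t$ satisfies $\rho(w+t'e)>0$ and $\ell(w+t'e,y)>0$. This is also an open condition. Thus $g$ is continuous, and Lemma 2 applies.

*Step 3: the value set.* If $\rho(w)<0$, then $g(w,y)>0$. If $\rho(w)=0$, then for $t>0$

$$\ell(w+te,y)=a(w)+s\phi(w)-(1+s)t-s\Delta(t,\theta).$$

Consequently, when $\rho(w)=0$,

$$g(w,y)\le0\iff a(w)+s\phi(w)-s\delta(\theta)\le0.\tag{13}$$

By (4), we need only consider $z\in M\setminus\operatorname{Min}_pK$. For such $z$ we have $\rho(z)=0$, and hence $\rho(z-c)\le0$ for all $c\in C$.

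If $z\in S$, take $y=(a_h,1,\theta)$ with $h\in H(z)$, $\theta\in R(z)$ and $\delta(\theta)=0$. For $c\in C\setminus\{0\}$ we have $a_h(z-c)+\phi(z-c)>0$. So (5) holds, and $z\in V(f)$.

If $z\notin S$, then $z\notin\operatorname{Min}Q$. Choose $c\in C\setminus\{0\}$ with $z-c\in Q$. The points $w=z-\eta c$, $0\le\eta\le1$, satisfy $\rho(w)=0$. Let $y=(a,s,s\theta)\in Y$. At $w=z$, the expression in (13) equals $a(z)-s\delta(\theta)\le0$.

- If it is negative, it stays negative for small $\eta>0$.
- If it is zero, then $a(z)=0$ and $s\delta(\theta)=0$. By (10) and (12), this forces $s=0$ and $a=a_h$ with $h\in H(z)\subset H_0$. Then $a(w)\le0$, because $w\in Q$.

In either case (5) fails. Hence $z\notin V(f)$. ∎

Combining Theorem 2 with Theorems 3 and 4 gives the table, together with bounds on the dimension of $Y$.

**COROLLARY 1.** *Let $K$ be $C$-rotund, and let $\operatorname{Min}_pK\subset S\subset\operatorname{Min}K$. Consider admissible mappings with frontier $K$.*

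*(a) The set $S$ is the value set of a semistrict mapping if and only if it is $F_{\sigma\delta}$. One can take $Y$ finite-dimensional if and only if $S$ is a finite union of differences of $F_\sigma$ sets. If $m$ is the least number of such differences, the least possible $d=\dim Y$ satisfies*

$$m-1\le d\le m+n.$$

*(b) Suppose also that $K\cap\operatorname{Min}Q\subset S$. Then $S$ is a value set if and only if it is analytic. One can take $Y$ finite-dimensional if and only if $S$ is Borel of finite rank. If $r$ is least with $S\in\mathbf\Pi^0_r$, the least possible $d=\dim Y$ satisfies*

$$r/2-1\le d\le2r+2n.$$

These phenomena appear for every cone as soon as there are three criteria.

**COROLLARY 2.** *Let $n\ge3$, and let $K$ be the Euclidean unit ball.*

*(a) Some admissible mapping with frontier $K$ has a value set that is not Borel.*

*(b) For every $d$, some admissible mapping with frontier $K$ and finite-dimensional $Y$ has a value set that no admissible mapping with $\dim Y\le d$ can have. The same holds within the class of semistrict mappings.*

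*(c) If $C$ is the Lorentz cone $\{w:w_n\ge\|(w_1,\dots,w_{n-1})\|_2\}$, the additional assumption in Corollary 1(b) always holds. If $C=\mathbb R^3_+$, it holds whenever $S$ contains $(-1,0,0)$, $(0,-1,0)$ and $(0,0,-1)$.*

PROOF. Identify functionals with vectors. Then $z_h=-h/\|h\|_2$ and

$$Q=\{w:\langle h,w\rangle\ge-\|h\|_2\text{ for all }h\in\partial C^+\}.$$

Let $u\in\operatorname{int}C^+$, and let $p$ be a point of $\partial C^+$ nearest to $u$. A ball centered at $u$ touches $\partial C^+$ from inside at $p$. So $C^+$ has a unique supporting hyperplane at $p$, and in particular $p\ne0$. Its inner normal $u-p$ lies in $C\setminus\{0\}$ and is orthogonal to $p$.

Comparing the distances from $u$ to the boundary rays gives $\langle h,u\rangle\le\|h\|_2\|p\|_2$ for $h\in\partial C^+$. Hence $-u/\|p\|_2\in Q$, and

$$z:=-p/\|p\|_2\in M\setminus(\operatorname{Min}_pK\cup\operatorname{Min}Q).\tag{14}$$

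The vector $u$ lies in the plane spanned by $p$ and the normal at $p$, and this plane is determined by $z$. Countably many planes cannot cover $\operatorname{int}C^+$ when $n\ge3$. So the Borel set in (14) is uncountable, and it contains a Cantor set $D$.

Apply Corollary 1 to $S=(M\setminus D)\cup A$ with $A\subset D$. The usual diagonal argument with universal sets [11, §§14, 22] provides, inside $D$, an analytic set that is not Borel, Borel sets of arbitrarily large finite rank, and finite unions of differences of $F_\sigma$ sets that need arbitrarily many terms. Since $S\cap D=A$, assertions (a) and (b) follow, using Theorem 2.

For the Lorentz cone, $u=(0,\dots,0,1)$ has a nearest boundary point on every boundary ray. For $\mathbb R^3_+$, every boundary point with exactly one zero coordinate is nearest to some interior point. So (14) gives (c). ∎

**REMARK 1.** Lemma 1 requires only a small change in the argument of Li and Wang [10], and we do not regard it as a main result. It shows that their domination condition (iv) is not needed for (2). If $\operatorname{Min}_w$ is kept in (2), properness is not needed either: $\operatorname{Min}_pK$ is dense in $\operatorname{Min}K$ [13], and $\bigcup_y\operatorname{Min}_wf(X,y)$ is compact [5]. It is in the Pareto form (3) that their choice of Benson's notion is decisive, and Theorem 1 shows that it is then optimal.

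**REMARK 2.** The results in [3–10] give sufficient conditions for minimax inclusions. We know of no earlier characterization of the possible value sets, and of no earlier lower bound on $\dim Y$ in terms of the value set.

Several tools come from elsewhere. The functions in $\mathcal G$ are, up to sign conventions, the scalarizations of Gerth and Weidner [14]; nonlinear scalarization was used for minimax inequalities in [7]. The mapping in Theorem 1 is a game form of duality by linear scalarization, for which strong duality at properly efficient points is classical [15]. Theorem 2(d) is an analogue of the theorem of Choquet, Corson and Klee [16] on the exposed points of a finite-dimensional convex set. Borel sets with finite-dimensional convex sections are known to have Borel projections, so the point of Theorem 2(b) is the bound on the class. Convex sets encoding high Borel classes appear in the work of Holický and Keleti [17] on extreme points.

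**REMARK 3.** Rotundity cannot simply be omitted from Theorems 3 and 4. By (3), if $V(f)$ contains the midpoint of a segment of $K$, it contains the whole segment. We do not know whether the assumption $K\cap\operatorname{Min}Q\subset S$ can be removed from Theorem 4. Theorem 3 shows that it can be removed for $F_{\sigma\delta}$ sets when no bound on $\dim Y$ is required.
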